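# Vanishing level compressibility at almost every extended energy of sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level compressibility $\chi$ is the variance-to-mean ratio of the number of eigenvalues in a narrow spectral window. We study it for diluted random matrices, sending first the matrix size to infinity and then the width of a Lorentzian window to zero. For the adjacency matrix of an Erdős–Rényi graph of any fixed mean degree, we prove that $\chi=0$ at Lebesgue-almost every extended energy. For the Anderson model on a random regular graph, with a compactly supported site density of bounded variation such as the box distribution, we prove that $\chi=0$ at every extended energy. In that model $\chi=1$ at almost every localized energy with positive density of states. The vanishing of $\chi$ also holds for regularized sharp windows, as an approximate limit at almost every extended energy. No assumption of weak disorder or large degree is made. The proof combines a cancellation in the replica formula for the covariance of the spectral distribution function with a stability theorem for the cavity equation on the real axis.

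---

*Introduction.—* Fluctuations of eigenvalue counts are a standard probe of localization. Independent levels have compressibility $\chi=1$, metallic spectra are expected to have $\chi=0$, and intermediate values are associated with multifractal states [1,2]. On sparse random graphs the nature of the extended phase has been disputed. Supersymmetric calculations predict an ordinary metal [3], while some numerical studies suggested an extended but multifractal regime [4].

Replica theory gives access to this question at infinite size. It yields formulas for the variance of eigenvalue counts [5]. By solving these numerically, Metz and Pérez Castillo [6] predicted that $\chi=0$ throughout the extended phase of the Anderson model on a random regular graph with box disorder. Guzmán-González and Pérez Castillo [7] recently obtained the full covariance $\kappa_2(x,y)$ of the empirical spectral distribution function of Erdős–Rényi graphs. In their language, $\chi$ measures the kink of $\kappa_2$ on the diagonal $x=y$. Their formula is a difference of a vertex term and an edge term, and the kink cannot be read off from either one.

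The rigorous literature treats spectral fluctuations and spectral type largely separately. Gaussian fluctuations are known for fixed smooth test functions [8,9]. Absolutely continuous spectrum is known on regular trees with disorder [10–12], and on Poisson trees of large mean degree [13]. There are also results on localization [14], on mobility edges [15], and on Poisson statistics at strong disorder [16]. To our knowledge, none of these determines $\chi$ throughout the extended phase.

Here we prove the prediction of Ref. [6] for Lorentzian windows. We also prove it, at almost every extended energy, for the unweighted adjacency matrices of Ref. [7]. That case is harder: there is no continuous disorder to average over, and finite trees produce atoms at a dense set of energies. We first define the models and state the theorems. We then reduce them to a bound on a response function, which is proved in the Supplemental Material.

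*Model definitions.—* Let $H=A+\mathrm{diag}(V_1,\dots,V_N)$ have eigenvalues $\lambda_\alpha$. We consider two models.

- **Model A.** $A$ is the adjacency matrix of the Erdős–Rényi graph with edge probability $c/N$, and $V=0$.
- **Model B.** $A$ is the adjacency matrix of that graph, or of a uniform $d$-regular graph with $d\ge3$. The $V_i$ are i.i.d. and independent of $A$, with a compactly supported density $p$ of bounded variation.

We write $d$ for the mean degree and $k$ for the mean branching number. Thus $d=k=c$ for Erdős–Rényi graphs, and $k=d-1$ for regular graphs.

These graphs converge locally to the Poisson Galton–Watson tree and the regular tree, and the resolvents converge with them [17]. For $z$ in the upper half-plane $\mathbb H$, let $G(z)$ be the root entry of the limiting resolvent. Let $g(z)$ be the same entry for a branch, whose root has $K\sim\mathrm{Poisson}(c)$ or $K=d-1$ children. With independent copies $g_i$ of $g$,

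$$
G=\frac1{V-\Sigma},\qquad \Sigma=z+\sum_{i=1}^{\deg}g_i,\qquad g=-\Big(z-V+\sum_{i=1}^{K}g_i\Big)^{-1}.\tag{1}
$$

Let $\mathcal C_x=\{z\in\mathbb H:|\mathrm{Re}\,z-x|\le \mathrm{Im}\,z\le1\}$. We call $x\in\mathbb R$ *regular* if $g(z)$ converges in probability, as $z\to x$ in $\mathcal C_x$, to an almost surely finite and nonzero limit $g(x)$. The same then holds for $G$. Almost every $x$ is regular, by Fubini's theorem and the theorems of Fatou and Riesz [18]. A regular energy is

- *extended* if $\mathbb P(\mathrm{Im}\,g(x)>0)>0$;
- *localized* if $\sup_{\eta>0}\mathrm{Im}\,g(x+i\eta)/\eta<\infty$ almost surely.

The extended energies form an essential support of the absolutely continuous spectrum. They have positive measure in Model A for large $c$ [13], and on regular graphs at weak disorder [10]. The second condition is the Simon–Wolff criterion for point spectrum [19].

At an extended energy, $\mathrm{Im}\,g(x)>0$ almost surely on infinite trees. Indeed, $g(x)$ is real exactly when all the $g_i(x)$ are real. The probability of this event is therefore a fixed point, smaller than one, of the offspring generating function. So it equals the extinction probability, and finite trees account for all of it.

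We count levels with a Lorentzian window and set

$$
X_\eta(x)=\sum_\alpha\frac{\eta^2}{(\lambda_\alpha-x)^2+\eta^2},\qquad
\chi_\eta(x)=\lim_{N\to\infty}\frac{2\,\mathrm{Var}\,X_\eta(x)}{\mathbb E X_\eta(x)}.\tag{2}
$$

The factor $2$ makes $\chi_\eta\to1$ for independent levels with a positive continuous density.

**Theorem 1.** *In Model A, for every $c$, we have $\lim_{\eta\downarrow0}\chi_\eta(x)=0$ at almost every extended energy $x$.*

**Theorem 2.** *Consider Model B, and let $\rho(x)=\lim_{\eta\downarrow0}\pi^{-1}\mathbb E\,\mathrm{Im}\,G(x+i\eta)$.*

*(i) On the regular graph, $\lim_{\eta\downarrow0}\chi_\eta(x)=0$ at every extended energy.*

*(ii) On either graph, for almost every $x$ with $\rho(x)>0$, as $\eta\downarrow0$,*

$$
\chi_\eta(x)=\frac1{\rho(x)}\,\mathbb E\Big[p(\Sigma(x))\,\frac{\partial\log \mathrm{Im}\,\Sigma(x+i\eta)}{\partial\log\eta}\,;\ \Sigma(x)\in\mathbb R\Big]+o(1).\tag{3}
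$$

*For these $x$ we have $\limsup_{\eta\downarrow0}\chi_\eta(x)\le1$, and $\chi_\eta(x)\to1$ if $x$ is localized.*

For sharp windows we take the limits in the order used to evaluate the replica formulas. Put $i^\eta(x)=N^{-1}\sum_\alpha[\frac12+\frac1\pi\arctan\frac{x-\lambda_\alpha}\eta]$ and

$$
\mathcal V(a,b)=\limsup_{\eta\downarrow0}\lim_{N\to\infty}N\,\mathrm{Var}\,[i^\eta(b)-i^\eta(a)].
$$

This is the quantity $N[\kappa_2(a,a)-2\kappa_2(a,b)+\kappa_2(b,b)]$ of Ref. [7].

**Theorem 3.** *Consider Model A, or Model B on the regular graph. For almost every extended $a$, we have $\mathcal V(a,b)/|b-a|\to0$ as $b\to a$ within a set of Lebesgue density one at $a$.*

*Computing the number variance.—* Let $L(z)=\sum_\alpha\log(\lambda_\alpha-z)$. Let $J=-\log(1-g\tilde g)$, where $\tilde g$ is an independent copy of the function $g$. Logarithms are principal, covariances are bilinear, and all functions are extended to the lower half-plane by conjugation.

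**Proposition 4.** *Locally uniformly for nonreal $z,w$, the quantity $N^{-1}\mathrm{Cov}(L(z),L(w))$ converges to*

$$
Q(z,w)=\mathrm{Cov}(\log G(z),\log G(w))-\frac d2\langle J(z),J(w)\rangle.\tag{4}
$$

*The bracket is the mean of the product for Erdős–Rényi graphs, and the covariance for regular graphs.*

Taking imaginary parts gives the replica formulas of Refs. [6,7]. A proof is in Sec. S1.

The key observation is that the edge term cancels after one differentiation. Write $\partial=\partial_z$ and define the *response function*

$$
\Phi_z(u)=\mathbb E\,\frac{u\,\partial g(z)}{1-u\,g(z)},\qquad u\in\mathbb H.\tag{5}
$$

By (1), $\partial\log G=G+\sum_iG\,\partial g_i$. Single out one branch $g$ at the root, and let $\tilde g$ be the root Green function without it. Then

$$
\log G=\log\tilde g+J,\qquad G\,\partial g=\frac{\tilde g\,\partial g}{1-g\tilde g}=:J_1 .
$$

By symmetry on the regular tree, and by the Mecke formula on the Poisson tree, the derivative of the first term of (4) is

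$$
\mathrm{Cov}(G(z),\log G(w))+d\,\mathrm{Cov}(J_1(z),\log\tilde g(w))+d\,\langle J_1(z),J(w)\rangle .
$$

Since $J$ is symmetric in $g$ and $\tilde g$, the derivative of the second term of (4) is $-d\langle J_1(z),J(w)\rangle$. Averaging $J_1$ over the singled-out branch, we obtain

$$
\partial_zQ(z,w)=\mathrm{Cov}(G(z),\log G(w))+d\,\mathrm{Cov}\big(\Phi_z(g(z)),\log g(w)\big).\tag{6}
$$

Now let $z=x+i\eta$, $\omega_G=\eta\,\partial\log G$ and $\omega_g=\eta\,\partial\log g$. Differentiating (6) in $w$ and taking imaginary parts gives

$$
\tfrac12\chi_\eta(x)\,\mathbb E\,\mathrm{Im}\,G=\mathrm{Cov}(\mathrm{Im}\,G,\mathrm{Im}\,\omega_G)+d\,\mathrm{Cov}(\mathrm{Im}\,\Phi_z(g),\mathrm{Im}\,\omega_g).\tag{7}
$$

The Schwarz–Pick lemma gives $|\omega_G|,|\omega_g|\le1$. At a regular energy both tend to zero in $L^1$. To see this, note that $|\omega_g|$ is at most a constant times the mean of $|\arg g-\arg g(x)|$ over the circle of radius $\eta/2$ about $z$. That circle lies in $\mathcal C_x$ for small $\eta$.

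It remains to prove uniform integrability. We say that $x$ has *property* (R) if

$$
\Phi_z(g(z))=F(z)+Y(z)+b(z),\qquad z\in\mathbb H,\tag{8}
$$

where $b$ is deterministic, and $F,Y$ are random holomorphic functions such that

- $\mathrm{Im}\,F\ge0$, and $\{\mathrm{Im}\,F(z)\}_{z\in\mathcal C_x}$ is uniformly integrable;
- $\sup_{z\in\mathcal C_x}\mathbb E|Y(z)|^2<\infty$.

**Proposition 5.** *(a) In Model B, (R) holds at almost every energy and at every extended energy.*

*(b) In Model A, at almost every extended energy, (R) holds and $\{\mathrm{Im}\,G(z)\}_{z\in\mathcal C_x}$ is uniformly integrable.*

*In both cases the decomposition (8) is taken from a countable list that does not depend on $x$.*

At a regular energy with property (R), the second term of (7) tends to zero.

*Proof of Theorem 1.* By Proposition 5(b), the first term of (7) also tends to zero, while $\mathbb E\,\mathrm{Im}\,G\to\mathbb E\,\mathrm{Im}\,G(x)>0$. ∎

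*Proof of Theorem 2.* Put $\Omega=\eta\,\partial\Sigma/\mathrm{Im}\,\Sigma$. Then $|\Omega|\le1$ and $\mathrm{Re}\,\Omega=\partial\log\mathrm{Im}\,\Sigma/\partial\log\eta$. Average over the root potential with the substitution $V=\mathrm{Re}\,\Sigma+t\,\mathrm{Im}\,\Sigma$:

$$
\mathbb E_V\mathrm{Im}\,G=\int\frac{p(V)\,dt}{1+t^2},\qquad
\mathbb E_V[\mathrm{Im}\,G\;\mathrm{Im}\,\omega_G]=\int p(V)\,\frac{\mathrm{Re}\,\Omega+t\,\mathrm{Im}\,\Omega}{(1+t^2)^2}\,dt.\tag{9}
$$

Both integrals are bounded by $\pi\|p\|_\infty$. In particular $\mathbb E\,\mathrm{Im}\,G\cdot\mathbb E\,\mathrm{Im}\,\omega_G\to0$.

On the event $\mathrm{Im}\,\Sigma(x)>0$ we have $\Omega\to0$ in probability. On the regular tree at an extended energy this event has probability one, and $\rho(x)>0$. This proves (i).

For almost every $x$, the value $\Sigma(x)$ almost surely avoids the countably many jumps of $p$, by the Riesz uniqueness theorem. On the event $\Sigma(x)\in\mathbb R$, the integrals (9) then equal $\pi p(\Sigma(x))+o(1)$ and $\frac\pi2p(\Sigma(x))\,\mathrm{Re}\,\Omega+o(1)$. This gives (3) and the upper bound $1$.

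Finally, write $\Sigma(z)=z+\int\mu(dt)/(t-z)$. At a localized energy $\Sigma(x)$ is real. By dominated convergence, $\partial\Sigma$ and $\mathrm{Im}\,\Sigma/\eta$ both tend to $1+\int\mu(dt)/(t-x)^2<\infty$. Hence $\Omega\to1$ and $\chi_\eta\to1$. ∎

*Comparison with earlier predictions.—* The numerical curves of Ref. [6] move toward the Poisson value near the transition and turn toward zero only for very narrow windows. Theorem 2(i) shows, for Lorentzian windows, that the limit is zero at any extended energy, however close to the transition. Theorem 3 shows that the covariance of Ref. [7] has no diagonal kink, in the approximate sense, at almost every extended energy.

On Erdős–Rényi graphs, diagonal disorder changes the answer. At an extended energy, $\Sigma(x)$ is real exactly on finite trees, where $\Omega\to1$. By (3), the compressibility at almost every such energy equals the share of the density of states carried by finite components. Without disorder, the levels of these components collapse onto a countable set, which does not affect almost every energy.

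*Concluding remarks.—* Outside a null set of energies, extended states of these sparse graphs force the eigenvalue count to fluctuate less than any fixed multiple of the Poisson amount, apart from the finite-component contribution just described. The argument uses only the existence of a nonreal boundary value of the cavity field, so it is not perturbative.

Three questions remain open. We do not determine $\chi$ at the localized energies of Model A. We do not treat windows that shrink with $N$, so we make no claim about Wigner–Dyson statistics. For sharp windows, we do not interchange the limits $N\to\infty$ and $\eta\downarrow0$.

---

# Supplemental Material

This supplement contains:

1. The proof of the covariance formula, Proposition 4.
2. The linear equation for the response function, and its stability at extended energies.
3. The proof of Proposition 5(a).
4. The proof of Proposition 5(b).
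5. The proof of Theorem 3.

Constants $C$ may change from line to line. They may depend on the model and on $x$, but not on $z\in\mathcal C_x$.

## S1. The covariance formula

**Polynomials.** Let $f,\hat f$ be polynomials. Expand $\mathrm{tr}f(H)$ and $\mathrm{tr}\hat f(H)$ as sums of weights $\mathsf w,\hat{\mathsf w}$ of closed walks, which may pause at a vertex to collect a factor $V$. On the limiting tree, let $\Delta_vf$ be the total weight of the walks through the root. Let $\Delta_ef$ be the total weight of the walks through an edge joining two independent branches.

Two subtrees of a tree that meet have a subtree as their intersection. Hence

$$
1=\#\{\text{common vertices}\}-\#\{\text{common edges}\}.\tag{S1}
$$

For Erdős–Rényi graphs, vertex-disjoint walks have independent weights. The covariance is therefore the sum of $\mathbb E[\mathsf w\hat{\mathsf w}]-\mathbb E\mathsf w\,\mathbb E\hat{\mathsf w}$ over pairs of walks that meet.

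- In the sum of $\mathbb E[\mathsf w\hat{\mathsf w}]$, pairs whose union contains a cycle contribute $O(1)$. By (S1), the others give $N(\mathbb E[\Delta_vf\,\Delta_v\hat f]-\frac c2\mathbb E[\Delta_ef\,\Delta_e\hat f])+O(1)$.
- In the sum of $\mathbb E\mathsf w\,\mathbb E\hat{\mathsf w}$, pairs sharing two or more vertices contribute $O(1)$. The others give $N\,\mathbb E\Delta_vf\,\mathbb E\Delta_v\hat f+O(1)$.

For regular graphs, condition on the graph and apply (S1) to the covariances of the weights. The conditional means are deterministic up to a multiple of the number of short cycles, which has bounded second moment [20]. In both cases,

$$
N^{-1}\mathrm{Cov}(\mathrm{tr}f(H),\mathrm{tr}\hat f(H))\to\mathrm{Cov}(\Delta_vf,\Delta_v\hat f)-\tfrac d2\langle\Delta_ef,\Delta_e\hat f\rangle.\tag{S2}
$$

**Approximation.** Give weight $t$ to the marked edge $oo'$, or respectively to all edges at the root $o$, and call the resulting operator $H_t$. Then

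$$
\Delta_ef=2\int_0^1f'(H_t)_{oo'}\,dt,\qquad
\Delta_vf=f(V_o)+2\int_0^1\sum_{i\sim o}f'(H_t)_{oi}\,dt.
$$

For $f=\log(\cdot-z)$, the Schur complement formula evaluates these as $-J(z)$ and $-\log G(z)$. Normalize $f(0)=0$. By Cauchy–Schwarz, both second moments are at most $C\int|f'|^2dm'$. Here $m'$ is a sum of degree-weighted mean spectral measures of the $H_t$, plus Lebesgue measure on a bounded interval.

For Erdős–Rényi graphs, apply the Efron–Stein inequality with the same interpolation in each edge and each potential. This gives $\mathrm{Var}\,\mathrm{tr}f(H)\le CN\int|f'|^2dm_N$, where $m_N$ is a mixture of mean spectral measures at one vertex. By walk counting, $m_N$ converges in moments to its analogue $m$ on the tree.

A closed walk of length $j$ has at most $(j+1)^j$ shapes, so the $j$th moment of $m+m'$ is at most $(Cj)^j$. It follows that polynomials are dense in $L^2(m+m')$. It also follows that $\int\varphi\,dm_N\to\int\varphi\,dm$ for continuous $\varphi$ of polynomial growth. Approximating $f'$ by polynomials extends (S2) to logarithms.

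For regular graphs, the spectrum lies in a fixed compact interval $I$. A switching of two edges, or a change of one potential, has bounded rank. It therefore changes $\mathrm{tr}f(H)$ by at most $C\sup_I|f'|$. The switching martingale in the configuration model [20] gives $\mathrm{Var}\,\mathrm{tr}f(H)\le CN\sup_I|f'|^2$, and conditioning on simplicity costs a constant factor. Uniform approximation of $f'$ then suffices.

These variance bounds are locally uniform in $z$, so the convergence is locally uniform by Vitali's theorem. ∎

## S2. The response equation and its stability

Let $S=z-V+\sum_{i=1}^{K'}g_i$, where $K'\sim\mathrm{Poisson}(c)$ or $K'=d-2$. This is what remains of $-1/g$ after one child is singled out. Define

$$
M_S(u)=-\frac1{u+S},\qquad T_zf(u)=k\,\mathbb Ef(M_S(u)),\qquad h_z(u)=\mathbb E\,\frac g{1-ug}.
$$

We have $\partial g=g^2(1+\sum_i\partial g_i)$ and $\frac{ug^2}{1-ug}=\frac g{1-ug}-g$. If $g=M_S(g_1)$, then $\frac g{1-ug}=\frac{M_S(u)}{1-g_1M_S(u)}$. Substituting in (5) gives

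$$
\Phi_z=h_z+T_z\Phi_z+\text{const}.\tag{S3}
$$

Since $|\partial g|\le\mathrm{Im}\,g/\mathrm{Im}\,z$, we have $|\Phi_z|\le1/\mathrm{Im}\,z$. The same bound holds for $h_z$. So only $z$ close to $x$ matter below.

Let $\mathcal B$ be the Bloch space of holomorphic functions on $\mathbb H$ modulo constants, with norm

$$
\|f\|=\sup_u\psi_f(u),\qquad \psi_f(u)=\mathrm{Im}\,u\,|f'(u)|.
$$

Put $\Gamma(u)=(1+|u|^2)/\mathrm{Im}\,u$. This is twice the hyperbolic cosine of the hyperbolic distance from $u$ to $i$. It bounds both $|u|$ and $1/\mathrm{Im}\,u$, and

$$
\Gamma(M_S(u))\le2(1+|S|^2)\Gamma(u),\qquad |f(u)-f(i)|\le\|f\|\log\Gamma(u).\tag{S4}
$$

For holomorphic $M:\mathbb H\to\mathbb H$, the Schwarz–Pick and Harnack inequalities give

$$
\psi_{f\circ M}\le\psi_f\circ M,\quad \psi_M\le\mathrm{Im}\,M,\quad
\max\{\mathrm{Im}\,M(u),|M(u)-M(i)|\}\le\Gamma(u)\,\mathrm{Im}\,M(i).\tag{S5}
$$

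In particular $\|T_z\|\le k$. At a regular real $x$ we define $T_x$ on $\mathcal B$ by $(T_xf)'=k\,\mathbb E(f\circ M_S)'$.

We shall establish inequalities of Doeblin–Fortet type,

$$
\|T_z^nf\|\le q\|f\|+\Lambda\sup_{\mathcal K}|f'|,\qquad f\in\mathcal B,\tag{S6}
$$

with $n,q,\Lambda$ and a compact set $\mathcal K\subset\mathbb H$ independent of $z$.

**Lemma S1.** *Let $x$ be extended, with $x\ne0$ in Model A. Suppose that (S6) holds on $\mathcal C_x$ with $q<1$. Then $\|f\|\le C\|(1-T_z^n)f\|$ for all $f\in\mathcal B$ and all $z\in\mathcal C_x$ close to $x$.*

*Proof.* Suppose instead that $z_j\to x$ in $\mathcal C_x$, $\|f_j\|=1$ and $\|(1-T_{z_j}^n)f_j\|\to0$. Along a subsequence, $f_j'\to f'$ locally uniformly, and $f'\not\equiv0$ by (S6). Bounded convergence gives $T_x^nf=f$.

Decomposing $f$ over the $n$th roots of unity, we obtain an eigenvector of $T_x$ in $\mathcal B$ with eigenvalue $\lambda$, $|\lambda|=1$. Its derivative $\phi\not\equiv0$ satisfies

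$$
\lambda\phi(u)=k\,\mathbb E\,\Xi(u+S),\qquad \Xi(\zeta)=\zeta^{-2}\phi(-1/\zeta).
$$

From now on everything is evaluated at $x$, and $\zeta=-1/g=x-V+\sum_ig_i$.

*Step 1: the law $\nu$ of $g$, conditioned to be nonreal, has no atoms.* In Model B this holds because $V$ has a density. In Model A, conditionally on being nonreal, $\zeta=g_1+Z$ with $g_1\sim\nu$ and $Z$ independent of $g_1$. The variable $Z$ has infinite support, because the number of nonreal children is unbounded.

The largest atoms of $\zeta$ and of $\nu$ have the same mass. If that mass were positive and attained by $\zeta$ at $\zeta_0$, then $\zeta_0-Z$ would almost surely be one of the finitely many largest atoms of $\nu$. This is impossible. Consequently $\phi(g)$ and $\Xi(\zeta)$ are almost surely nonzero when $g$ is nonreal.

*Step 2: the phases align.* Read terms with zero imaginary part as zero. Since $\mathrm{Im}\,\zeta=\sum_i\mathrm{Im}\,g_i$,

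$$
\mathbb E[\mathrm{Im}\,g\,|\phi(g)|]\le k\,\mathbb E[\mathrm{Im}\,g_1\,|\Xi(g_1+S)|]=\mathbb E[\mathrm{Im}\,\zeta\,|\Xi(\zeta)|]=\mathbb E[\mathrm{Im}\,g\,|\phi(g)|].
$$

These quantities are finite, since $\phi$ is the derivative of a Bloch function. So the triangle inequality used in the first step is an equality. Almost surely, then, $\arg\Xi(\zeta)=\arg(\lambda\phi(g_i))$ for every nonreal child $i$.

With positive probability there are at least two nonreal children, and they are conditionally independent with law $\nu$. Hence $\arg\phi$ is $\nu$-almost surely constant. Therefore $\zeta^2=\phi(g)/\Xi(\zeta)$ has constant argument, and nonreal $\zeta$ lies on a fixed nonreal line through $0$.

*Step 3: contradiction.* In Model B this is impossible, because $V$ has a density. In Model A, the points $x+g_1$, $x+g_2$ and $x+g_1+g_2$ all lie on that line, for independent $g_1,g_2\sim\nu$. So $x$ lies on it too, which forces $x=0$. ∎

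## S3. The response with diagonal disorder

**Smoothing.** For $f\in\mathcal B$ let $(p*f)(\zeta)=\int p(v)f(\zeta-v)\,dv$. Integration by parts gives $(p*f)'(\zeta)=\int[f(\zeta-v)-f(\zeta+i)]\,dp(v)$. The hyperbolic distance between the two arguments is at most $|v|+\log(1+1/\mathrm{Im}\,\zeta)$. This gives the first of the bounds

$$
|(p*f)'(\zeta)|\le C\|f\|\big[1+\log(1+1/\mathrm{Im}\,\zeta)\big],\qquad |(p*f)(\zeta)-f(\zeta+i)|\le C\|f\|.\tag{S7}
$$

The second follows by integrating the first from $\zeta$ to $\zeta+i$. Averaging over $V$ also gives

$$
\mathbb P(|g|>t)\le2\|p\|_\infty/t,\qquad \mathbb P(|M_S(u)|>t)\le2\|p\|_\infty/t.\tag{S8}
$$

In particular $S$ is tight, uniformly for $|z|<R$.

**Inequality (S6) holds on $\{|z|<R\}\cap\mathbb H$ with $n=2$ and $q$ arbitrarily small.** Fix $\varepsilon>0$ and $t<\infty$. Apply (S7) to the function $f(-1/\zeta)$, which has the same norm as $f$. This gives $\psi_{T_zf}(u)\le\varepsilon\|f\|$ whenever $\mathrm{Im}\,u\le\delta(\varepsilon)$.

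If $\mathrm{Im}\,u\ge\delta$ and $|u|\le t$, then $M_S(u)$ lies in a fixed compact set $\mathcal K$, except with probability $\varepsilon/k$. Thus

$$
\psi_{T_zf}(u)\le\varepsilon\|f\|+\Lambda\sup_{\mathcal K}|f'|\qquad\text{for all }|u|\le t.
$$

Since $\psi_{T_z^2f}(u)\le k\,\mathbb E\,\psi_{T_zf}(M_S(u))$, the bound (S8) now yields (S6) with $q=k\varepsilon+2k^2\|p\|_\infty/t$.

**Invertibility at almost every energy.** Identify $\mathbb H$ with the disc, and let $P$ be a Fejér mean of high order. It is a finite-rank contraction of $\mathcal B$, and $\sup_{\mathcal K}|(f-Pf)'|$ is uniformly small on the unit ball. By (S6) we can arrange that $E_z=T_z^2(1-P)$ has norm at most $1/2$ on the half-disc.

Set $D_z=(1-E_z)^{-1}T_z^2$, so that $1-T_z^2=(1-E_z)(1-D_zP)$. The bounded family $T_z$ is holomorphic in $z$, because each $(T_zf)'(u)$ is. Hence

$$
\mathcal D(z)=\det\big(1-PD_z|_{\mathrm{ran}P}\big)
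$$

is bounded and holomorphic on the half-disc. By Cramer's rule, $\|(1-T_z^2)^{-1}\|\le C/|\mathcal D(z)|$.

The map $M_S$ contracts the hyperbolic metric at $u$ by the factor $\mathrm{Im}\,u/(\mathrm{Im}\,u+\mathrm{Im}\,S)$, and $\mathrm{Im}\,M_S(u)\le1/\mathrm{Im}\,z$. So $\|T_z^2\|\le k^2/(1+(\mathrm{Im}\,z)^2)$, and $\mathcal D\not\equiv0$ when $R>k$. By the Fatou and Riesz theorems, $\mathcal D$ has a nonzero nontangential limit almost everywhere on $(-R,R)$.

Since $R$ is arbitrary, the conclusion of Lemma S1 holds with $n=2$ at almost every $x$. By the lemma itself, it also holds at every extended $x$.

**Property (R).** Averaging over $V$ gives $0\le\mathrm{Im}\,h_z\le\pi\|p\|_\infty$, so $\|h_z\|\le\pi\|p\|_\infty$ by (S5). By (S3), $(1-T_z^2)\Phi_z=(1+T_z)h_z$ in $\mathcal B$. At the energies just described, $\|\Phi_z\|$ is therefore bounded on $\mathcal C_x$.

Take $F=h_z(g)$ and $Y=(T_z\Phi_z)(g)-k\Phi_z(i)$. Then $\mathrm{Im}\,F$ is bounded. By (S7) and (S4),

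$$
|Y|\le C\|\Phi_z\|\,\mathbb E_S\log(2+|g|+|S|),
$$

which is bounded in $L^2$ by (S8). This proves Proposition 5(a). ∎

## S4. The response of the adjacency matrix

In Model A there is no smoothing, and $\|h_z\|$ diverges as $z\to x$. We use the infinite branches to obtain compactness. The resonant contributions are separated by events that do not depend on the energy, so that Fatou's theorem applies to them.

If an extended energy exists, then $c>1$. Let $\theta$ be the survival probability, and let $c_*=c(1-\theta)=ce^{-c\theta}<1$.

There are at most $4^j$ trees with $j$ vertices, up to isomorphism. By Borel–Cantelli, almost every $x$ is at distance at least $8^{-j}/C$ from the spectra of all of them, for every $j$. For such $x$ we have $x\ne0$, and

$$
\|(A_\tau-z)^{-1}\|\le e^{C|\tau|}\qquad\text{for all finite trees }\tau\text{ and all }z\in\mathcal C_x.\tag{S9}
$$

Throughout this section, $x$ is extended and satisfies (S9).

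### A. Moments on events independent of the energy

**Lemma S2.** *There are sets $\mathcal E_m^r$ of infinite rooted trees, independent of $x$ and $z$, which for each $r$ increase with $m$ to almost all infinite trees. For each $x$ as above there is an $r$ such that*

$$
\sup_{z\in\mathcal C_x}\mathbb E[\Gamma(g(z))^3;\mathcal E_m^r]<\infty\qquad\text{for all }m.
$$

*Proof.* We use a two-generation estimate in the spirit of Ref. [11].

Condition on survival. Follow the surviving line from the root $a$ to the first vertex $b$ that has $\kappa\ge2$ surviving children. Call this path, with all its attached finite branches, the *stem*, and let $\sigma$ be its size. By the standard decomposition of a supercritical tree [21], $\sigma$ and $\kappa$ have exponential tails. The $\kappa$ subtrees are independent copies of the conditioned tree.

Let $s=g_1+\dots+g_\kappa$ be the sum of their Green functions, and let $R$ be the resolvent of the stem. Then

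$$
g=R_{aa}+\frac{R_{ab}^2\,s}{1-R_{bb}\,s},\qquad \Gamma(g)\le e^{C\sigma}\Gamma(s).\tag{S10}
$$

The inequality follows by applying (S4) and (S9) at each vertex of the path.

By (S9), the entries of $R$ are at most $e^{C\sigma}$. So is $1/|R_{bb}|$, by the Schur complement formula at $b$. Hence, after enlarging $C$, either $|g|\le e^{C\sigma}$ or $|s|\le e^{C\sigma}$. In the second case, $|g|^2\le\Gamma(g)\,\mathrm{Im}\,g\le e^{C\sigma}\,\mathrm{Im}\,g/\mathrm{Im}\,s$. In both cases,

$$
|g|^2\le e^{C\sigma}(1+\mathrm{Im}\,g/\mathrm{Im}\,s).
$$

Apply this to each $g_j$, with its own stem size $\sigma_j$ and sum $s_j=g_{j1}+g_{j2}+\cdots$. Insert the result into $\Gamma(s)\le(1+\kappa\sum_j|g_j|^2)/\mathrm{Im}\,s$, and use $\mathrm{Im}\,g_j\le\mathrm{Im}\,s$. With $\beta=\sigma+\kappa+\sum_j\sigma_j$, we get

$$
\Gamma(g)\le e^{C\beta}\max\Big\{\frac1{\mathrm{Im}\,s},\ \max_{j\le\kappa}\frac1{\mathrm{Im}\,s_j}\Big\}.\tag{S11}
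$$

Now $1/\mathrm{Im}\,s\le\min\{\Gamma(g_1),\Gamma(g_2)\}$, and likewise for each $s_j$. Each term of the maximum is thus bounded by the smaller of two independent copies of $\Gamma(g)$. Since $\beta$ has exponential tails, the function $\pi_z(t)=\mathbb P(\log\Gamma(g(z))>t)$ satisfies

$$
\pi_z(2t)\le Ce^{-t/C}+B\,\pi_z(t)^2,\qquad B=1+\mathbb E\kappa.
$$

The family $\{\Gamma(g(z))\}_{z\in\mathcal C_x}$ is tight, because $g(x)\in\mathbb H$ almost surely on survival. For large $t_0$, induction on $j$ gives $\pi_z(2^jt_0)\le(2B)^{-1}2^{-2^j}$. Therefore $\pi_z(t)\le Ce^{-\alpha t}$ on $\mathcal C_x$, for some $\alpha=\alpha(x)>0$.

Let $\mathcal E_m^0$ be the set of all infinite trees. Let $\mathcal E_m^{r+1}$ be the set on which $\beta\le m$ and the subtrees labelled $1,2,j1,j2$ (for $j\le\kappa$) all lie in $\mathcal E_m^r$. By (S11),

$$
\mathbb P(\log\Gamma>t;\mathcal E_m^{r+1})\le(1+m)\,\mathbb P(\log\Gamma>t-Cm;\mathcal E_m^r)^2.
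$$

The tail exponent on $\mathcal E_m^r$ is thus at least $2^r\alpha$. Choose $r$ with $2^r\alpha>3$. ∎

For this $r$, let $\mathcal A_m$ consist of $\mathcal E_m^r$ together with the finite trees that have at most $m$ vertices.

**Lemma S3.** *Let $\mathfrak n$ be a finite measure on rooted trees, absolutely continuous with respect to the Galton–Watson law $\mathbb P$. For almost every extended $x$, the family $\{\mathrm{Im}\,g(z)\}_{z\in\mathcal C_x}$ is uniformly integrable under $\mathfrak n$.*

*Proof.* It suffices to treat the energies with a given value of $r$. On $\mathcal A_m'=\mathcal A_m\cap\{d\mathfrak n/d\mathbb P\le m\}$ the family is bounded in $L^2(\mathfrak n)$, by Lemma S2 and (S9).

Let $I_m(z)$ be the integral of $\mathrm{Im}\,g(z)$ over the complement of $\mathcal A'_m$. It is the imaginary part of the Stieltjes transform of a measure whose mass $\epsilon_m$ tends to zero. By Fatou's theorem, it has nontangential limits $I_m(x)$ almost everywhere, with $\int I_m(x)\,dx\le\pi\epsilon_m$. These limits decrease in $m$, so they tend to zero almost everywhere. Thus $\lim_m\limsup_{z\to x}I_m(z)=0$, which proves the claim. ∎

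### B. Good and bad words

A *word* of length $n$ is a path of $n$ vertices, each carrying a $\mathrm{Poisson}(c)$ number of independent side branches. It defines a map $M=M_{S_n}\circ\dots\circ M_{S_1}$, and $T_z^nf=c^n\,\mathbb E\,f\circ M$. We call $c^n$ times the probability of a set of words its *mass*.

A step is *live* if it has an infinite side branch. Words with fewer than two live steps have mass at most $c_*^n+nc\,c_*^{n-1}$. Fix $n$ so that this is at most $1/4$.

Call a word *good* if it has at least two live steps and at most $m$ side branches, all in $\mathcal A_m$. Fix $m$ so that the remaining, *bad*, words have mass at most $1/2$. Write $T_z^n=U+W$ for the contributions of the bad and good words. This partition of words does not depend on $z$.

We claim that $\varrho=\sup_{u\in\mathbb H}\Gamma(M(u))$ satisfies

$$
\sup_{z\in\mathcal C_x}\mathbb E[\varrho;\text{good}]<\infty.\tag{S12}
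$$

Let $u_j$ be the image of $u$ after $j$ steps. Let $\Pi_j$ be the product of $\Gamma(g)$ over the infinite side branches of step $j$. Then $|S_j|\le C\Pi_j$, and $1/\mathrm{Im}\,S_j\le\Pi_j$ at live steps.

Let $l<l'$ be the first two live steps. If $l'=l+1$, then $|u_{l'-1}|\le1/\mathrm{Im}\,S_l$. Otherwise, the steps between them form a finite tree of bounded size, with resolvent $R$ and end vertices $a,b$, and

$$
u_{l'-1}=R_{aa}-\frac{R_{ab}^2}{u_{l-1}+S_l+R_{bb}}.
$$

In either case $|u_{l'-1}|\le C\Pi_l$, whatever $u$ is. Hence $\Gamma(u_{l'})=\Gamma(u_{l'-1}+S_{l'})\le C\Pi_l^2\Pi_{l'}^3$. By (S4), each later step $j$ multiplies $\Gamma$ by at most $C\Pi_j^2$. So $\varrho\le C\prod_j\Pi_j^3$. Lemma S2 and the independence of the branches now give (S12).

Splitting the good words according to whether $\varrho\le t$, we obtain

$$
\|T_z^nf\|\le\Big(\frac12+\frac Ct\Big)\|f\|+c^n\,t\sup_{\{\Gamma\le t\}}|f'|.
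$$

For large $t$ this is (S6) with $q<1$, so Lemma S1 applies.

### C. Property (R)

In Model A, $h_z(u)=\mathbb EM_S(u)$. Define

$$
h^\sharp=\sum_{j\ge0}U^j\sum_{l=0}^{n-1}T_z^lh_z .
$$

Then $h^\sharp(u)=\int M(u)\,d\mathfrak m$, where $\mathfrak m$ is a finite measure on words of all lengths that does not depend on $z$. The function $h^\sharp$ maps $\mathbb H$ to $\mathbb H$ and is bounded for fixed $z$.

Moreover, $\mathrm{Im}\,h^\sharp(i)$ is a positive harmonic function of $z$. It is therefore bounded on $\mathcal C_x$ for almost every $x$. There are only countably many choices of $(r,m)$, so we may discard the exceptional sets for all of them at once.

Put $\Psi=\Phi_z-h^\sharp$. Iterating (S3) gives, modulo constants,

$$
(1-T_z^n)\Psi=Wh^\sharp,\qquad\text{that is,}\qquad \Psi=U\Psi+W\Psi+Wh^\sharp.\tag{S13}
$$

By (S5) and (S12),

$$
\|Wh^\sharp\|\le c^n\,\mathrm{Im}\,h^\sharp(i)\,\mathbb E[\varrho;\text{good}]\le C.
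$$

Lemma S1 then gives $\|\Psi\|\le C$.

Let $\mathrm{osc}\,\Psi$ be the diameter of $\Psi(\mathbb H)$, which is finite for each $z$. The second form of (S13), together with (S4) and (S5), gives

$$
\mathrm{osc}\,\Psi\le\tfrac12\,\mathrm{osc}\,\Psi+2c^n\,\mathbb E\big[\|\Psi\|\log\varrho+\varrho\,\mathrm{Im}\,h^\sharp(i);\text{good}\big].
$$

Hence $Y=\Psi(g)-\Psi(i)$ is bounded uniformly on $\mathcal C_x$.

Finally, take $F=h^\sharp(g)=\int M(g)\,d\mathfrak m$. The variable $M(g)$ is the root Green function of the tree obtained by grafting an independent branch onto the first vertex of the word. For unrestricted words of length $l$, the Mecke formula shows that the law of this tree is the Galton–Watson law biased by the size of generation $l$. So the tree measure induced by $\mathfrak m\otimes\mathbb P$ is finite and absolutely continuous with respect to $\mathbb P$.

By Lemma S3, $\mathrm{Im}\,M(g)$ is uniformly integrable under $\mathfrak m\otimes\mathbb P$. Integrating out the word preserves uniform integrability, so $\mathrm{Im}\,F$ is uniformly integrable. Lemma S3 with $\mathfrak n=\mathbb P$ gives the same for $\mathrm{Im}\,G$. This proves Proposition 5(b). ∎

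## S5. Sharp windows

In both cases of Theorem 3, $\{\mathrm{Im}\,G(z)\}_{z\in\mathcal C_a}$ is uniformly integrable at almost every extended $a$. For Model A this is Proposition 5(b). On the regular tree, (9) shows that $\mathbb E\,\mathrm{Im}\,G(z)\to\mathbb E\,\mathrm{Im}\,G(a)$, and Scheffé's lemma applies.

By Proposition 5 and Lusin's theorem, almost all extended energies are covered by countably many measurable sets $Z$ with two properties:

- A single decomposition (8) serves for all $x\in Z$, with $\mathbb E|Y|^2$ bounded on $\bigcup_{x\in Z}\mathcal C_x$.
- The maps $x\mapsto\arg g(x)$ and $x\mapsto\arg G(x)$ are continuous from $Z$ to $L^2$.

Let $a\in Z$ be a density point of $Z$, let $b\in Z$, and put $\ell=|b-a|$. Set $\vartheta_g=\arg g(b+i\eta)-\arg g(a+i\eta)$, and define $\vartheta_G$ in the same way. Since $Ni^\eta(x)=-\pi^{-1}\mathrm{Im}\,L(x+i\eta)$, integrating (6) gives

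$$
\lim_{N\to\infty}N\,\mathrm{Var}\,[i^\eta(b)-i^\eta(a)]=\frac1{\pi^2}\,\mathrm{Im}\int_{a+i\eta}^{b+i\eta}\big[\mathrm{Cov}(G,\vartheta_G)+d\,\mathrm{Cov}(F+Y,\vartheta_g)\big]\,dz .
$$

For the term containing $Y$, deform the path into two segments of slopes $\pm1$, which lie in $\mathcal C_a\cup\mathcal C_b$. This term is at most $C\ell\,\|\vartheta_g\|_{L^2}$.

For the term containing $F$, the Poisson representation gives

$$
\Big|\int_a^b\mathrm{Im}\,F(t+i\eta)\,dt\Big|\le2\pi\ell\,\mathrm{Im}\,F(z_*),\qquad z_*=a+i(\ell+\eta).
$$

This term is therefore at most $C\ell\,\mathbb E[(\mathrm{Im}\,F(z_*)+\mathbb E\,\mathrm{Im}\,F(z_*))\,|\vartheta_g|]$. The same estimate holds for $G$ with $\vartheta_G$.

The variables $\vartheta_g,\vartheta_G$ are bounded by $\pi$. They tend to zero in $L^2$ when first $\eta\downarrow0$ and then $b\to a$ in $Z$. By uniform integrability, all three terms are $o(\ell)$. This proves Theorem 3. ∎
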